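\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SER}{\mathrm{SER}}
\newcommand{\snr}{\mathrm{snr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A tight $3/2$ law for restarted matrix--vector decoders of superposition codes near a generic BP threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With constant power and an i.i.d.\ Gaussian coding matrix, approximate message passing (AMP) decodes a superposition code only up to a threshold rate $R_{BP}$. We ask what it costs to decode the same code at rate $R_{BP}+\Delta$. The section size and the small excess $\Delta$ are fixed, and the number $L$ of sections grows. The threshold is assumed nondegenerate, which excludes only a null set of signal to noise ratios. We prove that 1) a randomly perturbed AMP reaches the low-error fixed point of density evolution within $\exp(O(\Delta^{3/2})L)$ runs, 2) the power $3/2$ is optimal among all decoders whose runs each access the matrix through $o(L/\log L)$ adaptive products with vectors, even if a genie selects the best run, and 3) if this genie sees only the message and the channel output, as when symbols are guessed, the number of runs needed is $\exp(\Theta(\Delta)L)$. The lower bounds come from an explicit criterion that applies at every rate.
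\end{abstract}

\vspace{0.5cm}
Superposition codes achieve the capacity of the Gaussian channel under optimal decoding \cite{JB}. Barbier and Krzakala \cite{BK} proposed an Approximate Message Passing (AMP) decoder for them. They found that it stops working at a Belief Propagation (BP) threshold, where the replica potential acquires a second maximum that traps the iteration. The obstruction can be removed by changing the code, through power allocation \cite{RGV} or spatial coupling \cite{RHV}. Here we keep the code of \cite{BK} and ask how far more computation moves its threshold. For a large class of decoders the answer is that $e^{kL}$ runs move it by an amount of order $k^{2/3}$ when $k$ is small.

Earlier work indicates that the threshold is hard to cross, without saying how hard. In linear estimation, Bayesian AMP is optimal among first order methods with a bounded number of iterations \cite{CMW,MW}. In the spiked Wigner model, polynomials of sublinear degree do not pass its stable fixed point \cite{FJSW}. The classical way to proceed is to guess part of the message, as in the Maxwell decoder \cite{MMU} or in subexponential algorithms for sparse PCA \cite{DKWB}. This moves the threshold by order $k$, which to our knowledge is the best published guarantee for a fixed section size. Our decoder guesses a perturbation that the nearly unstable dynamics then amplifies. We match it with a lower bound for decoders that use the matrix through $o(L/\log L)$ products per run and are otherwise arbitrary. The resulting exponent has the order of the barrier in the potential, a kind of quantity linked to low-degree polynomials and Markov chains in \cite{FP}.

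Several of our tools are borrowed. Gaussian conditioning comes from \cite{Bol,BM}. Linearized message passing is used in \cite{spectral}, and sums of orthogonal AMP increments in \cite{Mon}. Orthogonalized queries are turned into Gaussian observations in \cite{MW} and, with likelihood ratios, in \cite{SER}.

Sec.~\ref{sec:codes} fixes the model and the class of decoders, and Sec.~\ref{sec:results} states the results. The algorithm is given in Sec.~\ref{sec:alg} and analyzed in Sec.~\ref{sec:upper}. Sec.~\ref{sec:lower} proves the lower bounds.

\section{Superposition codes}
\label{sec:codes}

The message $x\in\R^N$, $N=LB$, has $L$ independent sections, each uniform among the $B\ge2$ basis vectors of $\R^B$. The receiver gets
\[
y=Fx+\xi\in\R^M .
\]
The entries of $F$ and $\xi$ are independent centered Gaussians of variances $1/L$ and $\sigma^2=1/\snr>0$. We let $L\to\infty$ with $B$, $\snr$ and the rate $R$ fixed, so that $M/L\to\beta=\log_2(B)/R$. ``With high probability'' (w.h.p.) refers to this limit. We write $v\cdot v'$ and $|v|$ for the Euclidean product and norm.

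The error of an estimate $\hat x$ is $E=|\hat x-x|^2/L$. Keeping the largest entry of each section gives a section error rate $\SER\le2E$, since a wrong section contributes at least $1/2$ to $|\hat x-x|^2$.

For $h\in\R^B$ put $\eta(h)_i=e^{h_i}/\sum_je^{h_j}$ and $C(h)=\nabla\eta(h)$. Suppose that one section $X$ is observed through $h=sX+\sqrt s Z$, with $Z$ standard Gaussian. Its posterior then has mean $\eta(h)$ and covariance $C(h)$. The mean square error $m(s)$ is smooth, and \cite{PP}
\[
m(s)=\EE\tr C(h),\qquad m'(s)=-\EE\tr C(h)^2<0 .
\]
The error probability $\SER(s)$ of this channel is continuous and decreasing. The density evolution of \cite{BK} starts from $E_0=1$ and reads
\[
\tau_t=\sigma^2+E_t,\qquad s_t=\beta/\tau_t,\qquad E_{t+1}=m(s_t).
\]
Thus $s_{t+1}=f(s_t)$ for the increasing function
\[
f(s)=\frac{\beta s}{\varphi(s)},\qquad \varphi(s)=s\,(\sigma^2+m(s)).
\]
The fixed points solve $\varphi(s)=\beta$, and $s_t$ increases strictly to the smallest one, $s_-$. We set $E_-=m(s_-)$ and $\tau_-=\sigma^2+E_-$.

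A \emph{BP threshold} is a rate $R_{BP}=\log_2(B)/\beta_c$ with $\beta_c=\varphi(s_c)$, where $s_c$ is a local maximum of $\varphi$ and $\varphi<\beta_c$ on $(0,s_c)$. One exists whenever $\varphi$ is not monotone. As $sm(s)\to0$ at infinity, this is the case for every $B$ once $\snr$ is large. The threshold is \emph{nondegenerate} if $\varphi''(s_c)<0$. Degeneracy forces $\sigma^2$ to be a critical value of $-(sm(s))'$, so by Sard's theorem it concerns only a null set of $\snr$.

Let $R=R_{BP}+\Delta$, with a nondegenerate threshold and small $\Delta>0$. The letters $c$ and $K$ denote positive constants that depend only on $B$, $\snr$ and the threshold. They may change from line to line, and $\asymp$ means equality up to such constants. We have $\beta_c-\beta\asymp\Delta$. By Taylor's formula, the first two fixed points $s_-<s_u$ satisfy
\begin{equation}
s_c-s_-\asymp s_u-s_c\asymp1-f'(s_-)\asymp\sqrt\Delta .
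\label{eq:fold}
\end{equation}
Let $s_+$ be the third fixed point, and put $E_+=m(s_+)$ and $E_c=m(s_c)$. As $\Delta\to0$, $E_-$ decreases to $E_c$, whereas $E_+$ has a limit strictly below $E_c$. In the picture with two maxima of \cite{BK}, $E_-$ is the high-error maximum and $E_+$ the low-error one.

A \emph{decoder with $n$ products} receives $y$ and a random seed independent of $(F,x,\xi)$. It adaptively requests $n$ products $Fv$ or $F^Tu$, and outputs $\hat x\in\R^N$. Its rules are arbitrary measurable functions of what it has seen.

A decoder with a \emph{hint of size $k$} is a family of at most $e^{kL}$ such decoders, from which a genie selects one member. The genie knows $F$, $x$, $\xi$ and the seeds. This covers $e^{kL}$ restarts with any selection rule. It also covers a search tree with $e^{kL}$ leaves and $n$ products along each branch, however it is explored. We speak of a \emph{message hint} if the genie knows only $x$, $y$ and the seeds.

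\section{The cost of crossing the threshold}
\label{sec:results}

\begin{theorem}
\label{thm:main}
Fix $B$, $\snr$ and a nondegenerate BP threshold. There are $c,K,\Delta_0>0$ such that, for all fixed $\Delta\in(0,\Delta_0)$ and $\varepsilon>0$, the following holds at rate $R_{BP}+\Delta$.
\begin{enumerate}
\item Any decoder with $o(L/\log L)$ products and a hint of size $c\Delta^{3/2}$ has $E>E_c$ w.h.p.
\item There is a randomized decoder with $O(1)$ products such that, w.h.p., at least one of $\lfloor e^{K\Delta^{3/2}L}\rfloor$ independent runs has
\begin{equation}
E\le E_++\varepsilon,\qquad \SER\le\SER(s_+)+\varepsilon .
\label{eq:success}
\end{equation}
\item With no genie, $e^{K\Delta^{3/2}L}L^{O(1)}$ real operations suffice to output one estimate with $E\le E_++\varepsilon_\Delta$ w.h.p., where $\varepsilon_\Delta\to0$ as $\Delta\to0$.
\item Any decoder with $o(L/\log L)$ products and a message hint of size $c\Delta$ has $E>E_c$ w.h.p. With a message hint of size $K\Delta$, AMP achieves \eqref{eq:success} w.h.p.
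\end{enumerate}
\end{theorem}

The power $3/2$ can be read on the potential $\Phi$ of \cite{BK}. With $s=\beta/(\sigma^2+E)$, its derivative is
\[
\Phi'(E)=\frac{s}{2\beta}\,\big(\varphi(s)-\beta\big).
\]
By \eqref{eq:fold}, the barrier $\Phi(E_-)-\Phi(m(s_u))$ is of order $\Delta^{3/2}$. Near the threshold it therefore equals, up to constant factors, the smallest hint that lets a decoder of our class escape. The proofs make no use of the replica method.

The lower bounds are special cases of the next result, which needs no assumption on the threshold.

\begin{theorem}
\label{thm:lower}
Fix any $B$, $\snr$ and $R$. Let $s>s_-$, $k>0$ and $0<p<\sqrt{E_-}$. Put $\delta=s-s_-$ and
\[
p_0=\sqrt{E_--m(s)},\qquad A=\frac1{\tau_--p^2}-\frac1{\tau_-}.
\]
A decoder with $o(L/\log L)$ products and a hint of size $k$ has $E\ge E_--p^2$ w.h.p.\ in each of the following cases:
\begin{itemize}
\item[(a)] $p>p_0+2\sqrt k$ and $(\sqrt\beta+\sqrt{2k})^2A<\delta$;
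\item[(b)] the hint is a message hint, $p^2>p_0^2+k$ and $\beta A<\delta$.
\end{itemize}
\end{theorem}

For $p=p_0$ we have $\beta A=f(s)-s_-$. As $k\to0$, both conditions thus reduce to $f(s)<s$, which says that density evolution cannot pass $s$. A message hint adds $k$ to $p^2$, while a general hint also adds a cross term $4p_0\sqrt k$. This term accounts for the two different powers of $\Delta$.

\section{Approximate message passing with restarts}
\label{sec:alg}

We write AMP with the coefficients given by density evolution. Its state consists of a field $h\in\R^N$, a memory $z\in\R^M$ and a number $s$. With $\eta$ acting on each section, one step is
\begin{equation}
\begin{gathered}
a=\eta(h),\quad r=y-Fa+m(s)z,\quad \tau=\sigma^2+m(s),\\
(h,z,s)\leftarrow\big((F^Tr+\beta a)/\tau,\ r/\tau,\ \beta/\tau\big).
\end{gathered}
\label{eq:amp}
\end{equation}
Starting the second line from $a^0=0$, $r^0=y$ and $\tau_0$ produces the states $(h^t,r^t/\tau_t,s_t)$ and the estimates $a^{t+1}=\eta(h^t)$.

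The decoder first runs $t$ steps, where $t$ is a large constant. Put
\[
Q=-m'(s_{t-1}),\qquad \lambda=\sqrt{\beta Q}/\tau_t=\sqrt{f'(s_{t-1})}.
\]
Let $D$ be the block diagonal matrix with blocks $-C(h^{t-1}_l)/\sqrt{\beta Q}$, and let $\bar D=-E_t/\sqrt{\beta Q}$ be the limiting mean trace of a block. Let $\Pi$ project on the orthogonal complement of $r^0,\dots,r^t$.

A run draws a standard Gaussian seed $w\in\R^M$, sets $v^0=0$ and $u^0=\Pi w$, and makes $2T$ linearized steps. It then adds the last $T$ of them to the state:
\begin{equation*}
\boxed{
\begin{aligned}
g^i&=F^Tu^i-\beta v^i\qquad(0\le i<2T)\\
v^{i+1}&=Dg^i\\
u^{i+1}&=\Pi Fv^{i+1}-\bar Du^i\\
\bar g&=\textstyle\sum_{i=T}^{2T-1}g^i,\qquad \bar u=\sum_{i=T}^{2T-1}u^i\\
h&=h^t+\omega\,(\beta\bar\kappa\,a^t-\bar g)\\
z&=r^t/\tau_t-\omega\bar u,\qquad s=s_t+\beta\omega\bar\kappa
\end{aligned}}
\end{equation*}
From $(h,z,s)$ it makes a constant number of further steps \eqref{eq:amp} and outputs $\eta(h)$. The integer $T\asymp\Delta^{-1/2}$ and the numbers $\bar\kappa,\omega$ are chosen in the next section. They depend neither on $L$ nor on the instance.

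We shall exhibit a shift of the seed, of squared norm $O(L/T^3)$, that makes the run succeed. The shift releases a signal of amplitude of order $T^{-2}$ at each of the first $T$ steps. Because $\lambda$ is close to $1$, these contributions add up before they decay. The decoder does not know the shift, and restarts until it is lucky.

\section{Asymptotic analysis of the restarts}
\label{sec:upper}

\subsection{Limits of finite computations}

Consider a computation that starts from $x,\xi,w$ and has a fixed number of steps, each of one of three kinds:
\begin{itemize}
\item apply a fixed continuous function of at most linear growth, section by section, to earlier vectors of $\R^N$;
\item form a fixed linear combination of earlier vectors of $\R^M$;
\item multiply an earlier vector by $F$ or $F^T$.
\end{itemize}
We attach to each vector a limiting random variable, denoted by the same letter. It lies in $\R^B$ for a vector of $\R^N$, and in $\R$ for a vector of $\R^M$. The symbols $\ip\cdot\cdot$ and $\|\cdot\|$ refer to the $L^2$ spaces of these variables.

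The limits are built from two linear maps. The variables $Gv\in\R$ are jointly Gaussian, centered and independent of $(\xi,w)$. The variables $Hu\in\R^B$ are jointly Gaussian, centered and independent of $x$. Their covariances are
\[
\ip{Gv}{Gv'}=\ip v{v'},\qquad \EE[Hu\,(Hu')^T]=\beta\ip u{u'}I_B .
\]
The adjoints do not change when the computation is extended. Indeed $G^*Gv=v$ and $G^*\xi=G^*w=0$. Also, if $v$ is a function of $x,Hu_1,\dots,Hu_q$, then $H^*v$ lies in the span of the $u_i$.

The following lemma is a form of state evolution \cite{Bol,BM,Yang}. We recall its proof for completeness.

\begin{lemma}
\label{lem:calculus}
The joint empirical law of the sections of the vectors in $\R^N$, and that of the entries of the vectors in $\R^M$, converge in probability in quadratic Wasserstein distance. Steps of the first two kinds act on the limits as they act on the vectors, and
\begin{equation}
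Fv=Gv+\beta^{-1}H^*v,\qquad F^Tu=Hu+\beta G^*u .
\label{eq:rules}
\end{equation}
\end{lemma}

\begin{proof}
We argue by induction. The first two kinds of steps preserve this mode of convergence. Since $\|F\|_{\rm op}=O(1)$ w.h.p., an error of norm $o(\sqrt L)$ in one vector remains $o(\sqrt L)$ in the later ones. An input of $F$ whose limit is a combination of earlier inputs may thus be replaced by that combination, and likewise for $F^T$. So we may assume that the limiting Gram matrices of the inputs are invertible.

Let $v_i$ and $u_j$ be the earlier inputs of $F$ and $F^T$, and let $U$ be the span of the $u_j$. Decompose a new input orthogonally as $v=\sum c_iv_i+v^\perp$. Given the past,
\[
Fv=\sum c_iFv_i+P_UFv^\perp+L^{-1/2}|v^\perp|\,P_U^\perp\zeta ,
\]
with $\zeta$ standard Gaussian. The last term has the limit $Gv^\perp$. The middle one is determined by
\[
u_j\cdot Fv^\perp/M=F^Tu_j\cdot v^\perp/M\to\ip{Hu_j}{v^\perp}/\beta ,
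\]
where we used that $G^*u_j$ lies in the span of the $v_i$. Its limit is therefore $H^*v^\perp/\beta$, and the first rule follows by linearity. For a new input of $F^T$ the argument is symmetric, with $v_i\cdot F^Tu^\perp/L\to\beta\ip{Gv_i}{u^\perp}$.
\end{proof}

By \eqref{eq:rules}, vectors with limits $Gv$ and $Hu$ can themselves be produced by extending the computation. Call a state $(h,z,s)$ \emph{matched} if its limit satisfies $h=sx+Hz$ and $\beta\|z\|^2=s$.

\begin{lemma}
\label{lem:amp}
The step \eqref{eq:amp} maps a matched state to a matched state, with $s$ replaced by $f(s)$. The states of AMP are matched, and $r^j=\xi+G(x-a^j)$. Moreover $\ip{r^i}{r^j}=\tau_j$ for $i\le j$, and the law of $x$ given $h^0,\dots,h^j$ is its law given $h^j$.
\end{lemma}

\begin{proof}
For a matched state, Gaussian integration by parts gives $H^*\eta(h)=\beta m(s)z$. Since $y=\xi+Gx$, we get $r=\xi+G(x-a)$ and $\|r\|^2=\tau$. Then $F^Tr+\beta a=\beta x+Hr$, so the new state is matched. These identities also hold for $a^0$ and $r^0$.

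If $a^j=\EE[x\,|\,h^0,\dots,h^{j-1}]$, then $\ip{x-a^i}{x-a^j}=E_j$ for $i\le j$, that is, $\ip{r^i}{r^j}=\tau_j$. Hence the variables $\tau_ih^i-\tau_jh^j=H(r^i-r^j)$ are independent of $(x,h^j)$. This gives the last claim, and continues the induction.
\end{proof}

As the $E_j$ decrease strictly, the limiting Gram matrices of $r^0,\dots,r^t$ and of $a^1,\dots,a^t$ are invertible. In particular the coefficients of $\Pi$ converge, so $\Pi$ acts on limits as the projection on $\mathcal M=\{r^0,\dots,r^t\}^\perp$.

\subsection{A lucky seed}

\begin{lemma}
\label{lem:kick}
Let $\Delta$ be small, let $t$ be large enough, and let $T\ge1$. There are numbers $\bar\kappa,\omega$ and a vector $\psi=\psi(F,x,\xi)$, with $|\psi|^2\le KL/T^3$ w.h.p., such that the box run with the seed $w+\psi$ produces a matched state with
\[
s\ge s_t+c\,\lambda^{4T}/T .
\]
\end{lemma}

\begin{proof}
For large $t$ we have $\lambda<1$ by \eqref{eq:fold}, and $\beta,Q,\tau_t\asymp1$. Write $\tau=\tau_t$ and $e=x-a^t$, and let $\mathcal H$ be the $\sigma$-field of the limits $h^0,\dots,h^{t-1}$. Given $\mathcal H$, the variable $e$ is centered with covariance $C(h^{t-1})$. For $u\in\mathcal M$, the variable $Hu$ is independent of $(x,\mathcal H)$.

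If $\EE[v|\mathcal H]=0$, then $\ip{Gv}{r^i}=\ip vx$ for all $i\le t$. Also $\ip\xi{r^i}=\sigma^2$ and $\ip{r^t}{r^i}=\tau$. Hence $\Pi Gv=Gv-\ip vxr^t/\tau$ and $\Pi\xi=\xi-\sigma^2r^t/\tau$. Since $G^*r^t=e$,
\begin{equation}
G^*\Pi Gv=v-\frac{\ip vx}{\tau}e,\qquad G^*\Pi\xi=-\frac{\sigma^2}{\tau}e .
\label{eq:proj}
\end{equation}
For $u,u'\in\mathcal M$ and $i,j\ge0$, independence gives
\begin{equation}
\ip{D^iHu}{D^jHu'}=\beta\,\EE[\tr D^{i+j}]\,\ip u{u'} ,
\label{eq:words}
\end{equation}
where $\beta\,\EE\tr D^2=1$.

\emph{The shift.} Define two maps from $\mathcal M$ to itself by
\[
Ju=G(DHu),\qquad J'u=G(\beta D^2Hu).
\]
By \eqref{eq:words}, $J$ is an isometry and $\|J'\|\le K$. Put $b=-\beta\Pi G(De)$, so that $\|b\|\le K$. Define the \emph{levels}
\[
\mathcal M_0=\mathrm{span}(w,\Pi\xi,b),\qquad \mathcal M_{n+1}=J\mathcal M_n+J'\mathcal M_n .
\]
The elements of $G^*\mathcal M_0$ are functions of $(x,\mathcal H)$. So $\mathcal M_0$ is orthogonal to the ranges of $J$ and $J'$. By \eqref{eq:words} and induction, distinct levels are orthogonal. Set
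\[
d^i=T^{-2}\sum_{j=0}^{T-1-i}J^j\Pi\xi ,
\]
with $d^i=0$ for $i\ge T$. Let $\psi$ be a vector computed from $(F,x,\xi)$ whose limit is $d^0$. Then
\[
|\psi|^2/L\to\beta\|d^0\|^2\le\beta\sigma^2/T^3 .
\]

\emph{The recursion.} Put $\mu_i=\sigma^2T^{-2}\mathbf 1_{i<T}$ and $\kappa_i=(\ip{v^i}x+\mu_i)/\tau$. We claim that, with the seed $w+\psi$,
\begin{equation}
\EE[v^i|\mathcal H]=0,\qquad u^i=\Pi Gv^i+d^i+\mathbf 1_{i=0}\,w .
\label{eq:claim}
\end{equation}
This holds for $i=0$. Assume it for $i$. By \eqref{eq:proj} we have $G^*d^i=DHd^{i+1}-\mu_ie/\tau$. So \eqref{eq:rules} and \eqref{eq:proj} give
\begin{align}
g^i&=Hu^i+\beta DHd^{i+1}-\beta\kappa_ie,\label{eq:g}\\
v^{i+1}&=DHu^i+\beta D^2Hd^{i+1}-\beta\kappa_iDe .\label{eq:v}
\end{align}
Thus $\EE[v^{i+1}|\mathcal H]=0$. Testing \eqref{eq:v} against $Hu'$ for $u'\in\mathcal M$ and using \eqref{eq:words}, we find
\[
\beta^{-1}\Pi H^*v^{i+1}=\bar Du^i+d^{i+1}.
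\]
By the definition of $u^{i+1}$, this proves \eqref{eq:claim} for $i+1$.

Since $\ip{De}x=\ip{De}e=-\sqrt{Q/\beta}$, equations \eqref{eq:claim} and \eqref{eq:v} become
\begin{align}
\kappa_{i+1}&=\lambda\kappa_i+\mu_{i+1}/\tau,\label{eq:kappa}\\
u^{i+1}&=Ju^i+(J'd^{i+1}+d^{i+1})+\kappa_ib,\label{eq:u}
\end{align}
with $\kappa_0=\mu_0/\tau$ and $u^0=w+d^0$.

\emph{Signal and noise.} From \eqref{eq:kappa} we get $0<\kappa_i\le K/T$ and
\[
\bar\kappa:=\sum_{i=T}^{2T-1}\kappa_i\ge\lambda^{2T}\sigma^2/\tau .
\]
Solving \eqref{eq:u} gives
\[
u^i-J^iw=J^id^0+\sum_{j=1}^iJ^{i-j}\big(J'd^j+d^j+\kappa_{j-1}b\big).
\]
For $i<2T$, the right side lies in the first $3T$ levels. Each level receives at most $2T$ contributions from the $d^j$, each of norm at most $K/T^2$. It receives at most one contribution from $b$, of norm at most $K/T$. We now sum over $T\le i<2T$. The terms $J^iw$ are unit vectors in distinct levels, so each level of $\bar u$ has norm at most $K$. Hence
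\[
\|\bar u\|^2\le KT .
\]
Also $\bar u\ne0$, because $w$ is orthogonal to $\Pi\xi$ and $b$, which gives $\ip{\bar u}{J^Tw}=1$.

For $i\ge T$ the middle term of \eqref{eq:g} vanishes. Therefore $\beta\bar\kappa a^t-\bar g=\beta\bar\kappa x-H\bar u$, and the output of the box satisfies $h=sx+Hz$. Choose $\omega=\bar\kappa/\|\bar u\|^2$. As $\bar u$ is orthogonal to $r^t$,
\[
\beta\|z\|^2=s_t+\beta\bar\kappa^2/\|\bar u\|^2=s .
\]
The state is matched, and $s-s_t\ge c\lambda^{4T}/T$.
\end{proof}

\subsection{The upper bounds in Theorem~\ref{thm:main}}

\emph{Part 2.} By \eqref{eq:fold}, for large $t$ both $1-\lambda^2$ and $s_u-s_t$ are at most $K\sqrt\Delta$. Take $T=\lfloor c_1/\sqrt\Delta\rfloor$, with a small constant $c_1$. Then $\lambda^{4T}\ge1/2$, and the gain in Lemma~\ref{lem:kick} is at least $c\sqrt\Delta/(2c_1)>s_u-s_t$. Since $f(s)>s$ on $(s_u,s_+)$, the iterates of $f$ from the new state converge to a fixed point that is at least $s_+$. By Lemma~\ref{lem:amp}, the run with seed $w+\psi$ achieves \eqref{eq:success} w.h.p.\ after a constant number of further steps.

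For a given $(F,x,\xi)$, let $\Omega$ be the set of seeds that achieve \eqref{eq:success}. W.h.p.\ the instance satisfies $\PP_w(w+\psi\in\Omega)\ge1/2$ and $|\psi|^2\le K\Delta^{3/2}L$. The Cauchy--Schwarz inequality gives
\[
\PP_w(w+\psi\in\Omega)^2\le e^{|\psi|^2}\,\PP_w(w\in\Omega).
\]
On such an instance an unshifted run succeeds with probability at least $\frac14e^{-K\Delta^{3/2}L}$. Doubling $K$ proves part 2.

\emph{Part 3.} Set aside $M_1=\lfloor\Delta L\rfloor$ rows. The other rows form a code of rate $R'=R_{BP}+O(\Delta)$. Apply part 2 to it, with $\varepsilon=\Delta$, and output the candidate with the smallest residual on the rows set aside.

For a candidate of error $E$, the squared residual has the law $(\sigma^2+E)\chi^2_{M_1}$. Its relative deviation exceeds $q<1$ with probability at most $2e^{-M_1q^2/8}$. For $q$ a large constant times $\Delta^{1/4}$, a union bound covers all candidates. The output thus has $E\le E_+(R')+K\Delta^{1/4}$ w.h.p. Finally, $E_+(R')$ and $E_+(R)$ have the same limit as $\Delta\to0$.

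\emph{Second half of part 4.} Reveal the first $\lfloor\alpha L\rfloor$ sections, a message hint of size $\alpha\ln B$, and subtract their contribution from $y$. After rescaling, what remains is a superposition code whose fixed points solve $\varphi(s)-\alpha sm(s)=\beta$. On $[s_-,s_u]$ we have $\varphi-\beta\le\beta_c-\beta\asymp\Delta$, and elsewhere on $(0,s_+]$ we have $\varphi\le\beta$. For $\alpha=K\Delta$ there is thus no fixed point in $(0,s_+]$, and Lemma~\ref{lem:amp} concludes. \qed

\section{Asymptotic analysis of general decoders}
\label{sec:lower}

It would not be enough to bound the success probability of one decoder and then take a union bound. With probability $e^{-O(\Delta^2)L}$ the noise variance is atypically low by $K\Delta$, and AMP tuned to that variance succeeds with no hint. That argument therefore stops at the power $\Delta^2$. Such luck, however, is shared by all members of the family. We remove it by first conditioning on a typical run of AMP. The luck that remains acts only on the small amount of information gained afterwards.

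\subsection{What the products reveal}

At any time, let $V$ and $U$ be the spans of the inputs of $F$ and $F^T$ so far. The \emph{record} consists of $y$ and all answers. Put $x^\perp=P_V^\perp x$ and
\[
\Gamma=\sigma^2+|x^\perp|^2/L,\qquad \rho=P_U^\perp(y-FP_Vx).
\]

\begin{lemma}
\label{lem:post}
(i) Given the record, the probability of $x$ is proportional to
\[
\Gamma^{-\frac{M-\dim U}2}\exp\Big(-\frac{|P_U(y-Fx)|^2}{2\sigma^2}-\frac{|\rho|^2}{2\Gamma}\Big).
\]
(ii) Given $x$ and the record, $\tilde F=P_U^\perp FP_V^\perp$ is Gaussian with mean $\rho(x^\perp)^T/(L\Gamma)$. In an orthonormal basis of $U^\perp$ its rows are independent, with covariance $\Sigma/L$, where
\[
\Sigma=P_V^\perp-x^\perp(x^\perp)^T/(L\Gamma).
\]
Part (ii) also holds if the inputs depend on $x$.
\end{lemma}

\begin{proof}
The law of $(x,y,F)$ is the product of the uniform, Lebesgue and Gaussian measures, weighted by a constant times $e^{-|y-Fx|^2/2\sigma^2}$. Under the product measure, with $x$ and $y$ fixed, the block $\tilde F$ keeps its i.i.d.\ Gaussian law given the answers. Now
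\[
|y-Fx|^2=|P_U(y-Fx)|^2+|\rho-\tilde Fx^\perp|^2 .
\]
Integrating over $\tilde F$ gives (i). Completing the square gives (ii).
\end{proof}

\subsection{A common warm-up}

Fix $t\ge1$. Let $\mathcal W$ be the record of AMP after the products $F^Tr^0,Fa^1,\dots,Fa^t,F^Tr^t$. At this time $y\in U$ and $FV\subset U$ by \eqref{eq:amp}, so $\rho=0$. Let $\nu(x')\propto e^{h^t\cdot x'}$ be the product law on messages whose mean is $a^{t+1}$.

\begin{lemma}
\label{lem:warm}
There is a set $\mathcal S$ of messages, determined by $\mathcal W$, that contains $x$ w.h.p. For $\mathcal W$ in a set of probability $1-o(1)$, and uniformly in $x'\in\mathcal S$,
\[
\PP(x=x'\,|\,\mathcal W)\le e^{o(L)}\nu(x'),\qquad \Gamma(x')=\tau_t+o(1).
\]
\end{lemma}

\begin{proof}
Let $v$ range over $a^1,\dots,a^t,h^0,\dots,h^t$. By Lemma~\ref{lem:amp}, $v\cdot(x-a^{t+1})/L\to0$ in probability. Let $\mathcal S$ be the set of $x'$ with $|v\cdot(x'-a^{t+1})|\le\epsilon_LL$ for all these $v$. If $\epsilon_L\to0$ slowly enough, then w.h.p.\ $x\in\mathcal S$ and, by Chebyshev's inequality, $\nu(\mathcal S)\ge1/2$.

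We have $|x'|^2=L$ and $F^Tr^j=\tau_jh^j-\beta a^j$. So the weight in Lemma~\ref{lem:post}(i) depends on $x'$ only through the numbers $v\cdot x'/L$. The Gram matrices of the $a^j$ and of the $r^j$ have invertible limits. Hence $\Gamma(x')=\tau_t+o(1)$ on $\mathcal S$, and the weight is constant on $\mathcal S$ up to a factor $e^{o(L)}$. The same is true of $\nu$. For $x'\in\mathcal S$ we conclude that
\[
\PP(x=x'\,|\,\mathcal W)\le e^{o(L)}/|\mathcal S|\le e^{o(L)}\nu(x').\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Condition on the seeds; all estimates will be uniform in them. In case (a), choose $\ell>k$ such that (a) still holds with $\ell$ in place of $k$, and consider one fixed member of the family. In case (b), consider the member selected by the hint. Choose $\ell>0$ so small that $(p_0+2\sqrt\ell)^2+k+\ell<p^2$ and
\begin{equation}
(\sqrt\beta+\sqrt{2\ell})^2A<\delta .
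\label{eq:ell}
\end{equation}
Thus \eqref{eq:ell} holds in both cases. We show that, for a large constant $t$ and typical $\mathcal W$,
\begin{equation}
\PP\big(x\in\mathcal S,\ E<E_--p^2\,\big|\,\mathcal W\big)\le e^{-\ell L+o(L)} .
\label{eq:goal}
\end{equation}
This settles (b). It settles (a) by a union bound, because $\mathcal W$ and $\mathcal S$ are common to the whole family.

\emph{Step 1: rounds.} After the warm-up we simulate the decoder in $n=o(L/\log L)$ rounds. Round $j$ makes three products:
\begin{enumerate}
\item $Fv_j$, for a unit vector $v_j\perp V$;
\item $F^Tu_j$, where $\chi_j=|P_U^\perp Fv_j|$ and $u_j=P_U^\perp Fv_j/\chi_j$;
\item $F^Tu_j'$, for a unit vector $u_j'\perp U$.
\end{enumerate}
Here $U$ and $V$ are updated after each product. One round answers any request of the decoder, by orthogonalization, with unused choices filled in arbitrarily. A last round puts $\hat x$ in $V$. The second product ensures that $\rho=0$ at the start of every round.

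Let $\Gamma_0$ be the value of $\Gamma$ after the warm-up, and put
\begin{gather*}
\alpha_j=v_j\cdot x/\sqrt L,\qquad \Gamma_j=\Gamma_{j-1}-\alpha_j^2,\\
\gamma_j=\Gamma_j/\Gamma_{j-1},\qquad \theta_j=-\alpha_j\chi_j/\Gamma_j .
\end{gather*}
After the first product, $\rho=-\sqrt L\,\alpha_j\chi_ju_j$. By Lemma~\ref{lem:post}(ii), given $x$ and the past, the new parts of the three answers have the laws
\begin{equation}
\begin{aligned}
\sqrt L\,P_U^\perp Fv_j&\sim\mathcal N(0,\gamma_jP_U^\perp),\\
\sqrt L\,P_V^\perp F^Tu_j&\sim\mathcal N(\theta_jx^\perp,\Sigma),\\
\sqrt L\,P_V^\perp F^Tu_j'&\sim\mathcal N(0,\Sigma).
\end{aligned}
\label{eq:kernels}
\end{equation}
The other parts are determined by earlier answers.

Put $\beta_\ell=(\sqrt{M/L}+\sqrt{2\ell})^2$. By Gaussian concentration, outside an event of probability at most $ne^{-\ell L}$ we have $\chi_j^2\le\beta_\ell\gamma_j$ for all $j$. We discard that event. Then
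\[
\theta_j^2\le\beta_\ell\,(1/\Gamma_j-1/\Gamma_{j-1}).
\]

For $x\in\mathcal S$ and large $L$ we have $\Gamma_0>\tau_-$. Since $\hat x\in V$ at the end, $\Gamma_n\le\sigma^2+E$. On the event in \eqref{eq:goal} there is thus a first round $j_*$ with $\sum_{j\le j_*}\alpha_j^2>p^2$. Summing over the earlier rounds and using \eqref{eq:ell}, we get
\begin{equation}
\sum_{j<j_*}\theta_j^2\le\beta_\ell\Big(\frac1{\Gamma_0-p^2}-\frac1{\Gamma_0}\Big)\le\beta_\ell A<\delta .
\label{eq:budget}
\end{equation}

\emph{Step 2: comparison with a Gaussian channel.} Round $\alpha_j$ and $\theta_j$ toward zero, and $\gamma_j$ upward, to multiples of $1/L$. This gives a list
\[
\vartheta=\big(j_*,\ (\bar\alpha_j)_{j\le j_*},\ (\bar\theta_j,\bar\gamma_j)_{j<j_*}\big).
\]
The rounded numbers are bounded, so there are $L^{O(n)}=e^{o(L)}$ possible lists. On our event, the unit vector $v=\sum_{j\le j_*}\bar\alpha_jv_j/|\bar\alpha|$ satisfies
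\begin{equation}
v\cdot x/\sqrt L\ge|\bar\alpha|\ge p-o(1).
\label{eq:overlap}
\end{equation}

Fix a list $\vartheta$ and define a reference law $\PP_\vartheta$ as follows. Draw $x$ from $\nu$. In the rounds $j<j_*$, replace the three vectors in \eqref{eq:kernels} by
\[
\sqrt{\bar\gamma_j}\,P_U^\perp\zeta_j',\qquad P_V^\perp(\bar\theta_jx+\zeta_j),\qquad P_V^\perp\zeta_j'' ,
\]
where all the $\zeta$'s are independent standard Gaussian vectors.

Along any history that rounds to $\vartheta$, each true conditional density is at most a constant times the reference one. For the first answer the ratio is at most $(\bar\gamma_j/\gamma_j)^{M/2}=O(1)$, as $\gamma_j\ge\sigma^2/(1+\sigma^2)$. For the second, we have on $V^\perp$
\[
\det\Sigma=\sigma^2/\Gamma,\qquad \Sigma^{-1}=I+x^\perp(x^\perp)^T/(L\sigma^2).
\]
Let $\epsilon=\theta_j-\bar\theta_j$, and let $q$ be the product of $x^\perp$ with the answer minus its true mean. The ratio equals
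\[
\frac{\sqrt\Gamma}{\sigma}\exp\Big(\epsilon q-\frac{q^2}{2L\sigma^2}+\frac{\epsilon^2|x^\perp|^2}2\Big)\le\frac{\sqrt\Gamma}{\sigma}e^{\epsilon^2L\Gamma/2},
\]
which is $O(1)$. The third answer is the case $\epsilon=0$.

With Lemma~\ref{lem:warm}, the total loss in passing to $\PP_\vartheta$ is $e^{o(L)}$. It remains to show that \eqref{eq:overlap} has $\PP_\vartheta$-probability $O(e^{-\ell L})$.

\emph{Step 3: the reference law.} By \eqref{eq:budget} we can choose $\bar\theta_0$ with $\sum_{0\le j<j_*}\bar\theta_j^2=\delta$. Consider an observer who sees $\bar\theta_jx+\zeta_j$ for $0\le j<j_*$, with a fresh $\zeta_0$, and all the $\zeta_j',\zeta_j''$. For each member of the family, this observer can compute $v$. The observer's posterior is a product over the sections, with mean
\[
\hat a=\eta(h^t+\delta x+\sqrt\delta\,\zeta),
\]
where $\zeta$ is standard Gaussian and independent of $x$.

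We use two tail bounds. First, let $v'$ be a unit vector known to the observer. The contribution of section $l$ to $v'\cdot x$ has range at most $\sqrt2\,|v_l'|$. Hoeffding's inequality gives
\begin{equation}
\PP_\vartheta\big(|v'\cdot(x-\hat a)|\ge q\big)\le2e^{-q^2}.
\label{eq:hoeff}
\end{equation}
Second, $S=|\hat a-a^{t+1}|^2$ is a sum of independent terms in $[0,2]$. For $\varrho\ge1$, Chernoff's bound states that $S\ge\varrho\,\EE S$ has probability at most $\exp(-\frac12(\varrho\ln\varrho-\varrho+1)\EE S)$. Since $\varrho\ln\varrho-\varrho+1\ge2(\sqrt\varrho-1)^2$,
\begin{equation}
\PP_\vartheta\big(\sqrt S\ge\sqrt{\EE S}+q\big)\le e^{-q^2}.
\label{eq:chern}
\end{equation}

Now $\EE S/L$ is the empirical mean of a bounded continuous function of the sections of $h^t$, and does not depend on $\vartheta$. By Lemma~\ref{lem:amp}, for typical $\mathcal W$,
\begin{align*}
\EE S/L&=m(s_t)-m(s_t+\delta)+o(1),\\
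|a^{t+1}-a^t|^2/L&=E_t-E_{t+1}+o(1).
\end{align*}
These values tend to $p_0^2$ and $0$ as $t\to\infty$. Write $o_t(1)$ for a term that vanishes when $L\to\infty$ and then $t\to\infty$. Since $v\perp a^t$,
\[
v\cdot x\le v\cdot(x-a^{t+1})+o_t(1)\sqrt L .
\]

In case (a), we use $v\cdot(x-a^{t+1})\le\sqrt S+v\cdot(x-\hat a)$, and apply \eqref{eq:hoeff} and \eqref{eq:chern} with $q=\sqrt{\ell L}$. Outside probability $3e^{-\ell L}$,
\[
v\cdot x/\sqrt L\le p_0+2\sqrt\ell+o_t(1).
\]

In case (b), let $v_*$ be a unit vector along $\hat a-a^{t+1}$. Let $v_\perp$ be a unit vector orthogonal to $v_*$ such that $v\in\mathrm{span}(v_*,v_\perp)$. Then $(v\cdot(x-a^{t+1}))^2$ is at most
\[
\big(\sqrt S+|v_*\cdot(x-\hat a)|\big)^2+\big(v_\perp\cdot(x-\hat a)\big)^2 .
\]
Only $v_\perp$ depends on the hint. For it we apply \eqref{eq:hoeff} with $q=\sqrt{(k+\ell)L}$ and a union bound over the family. For the other two terms we take $q=\sqrt{\ell L}$. Outside probability $5e^{-\ell L}$,
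\[
v\cdot x/\sqrt L\le\big((p_0+2\sqrt\ell)^2+k+\ell\big)^{1/2}+o_t(1).
\]

In both cases the bound contradicts \eqref{eq:overlap} once $t$ is large, by the choice of $\ell$. This proves \eqref{eq:goal}. \qed

\subsection{The lower bounds in Theorem~\ref{thm:main}}

Take $s=(s_-+s_c)/2$. By \eqref{eq:fold}, the numbers $\delta$, $p_0^2$ and $m(s)-E_c$ are all of order $\sqrt\Delta$. As $\varphi$ is concave near $s_c$, we have $\varphi(s)\ge(\beta+\beta_c)/2$. Hence $s-f(s)\ge c\Delta$.

Let $c_2\le1$ be a small constant. For a general hint take $k=c_2^2\Delta^{3/2}$ and $p=p_0+3\sqrt k$. For a message hint take $k=c_2\Delta$ and $p^2=p_0^2+2k$. In both cases $p^2\le p_0^2+Kc_2\Delta$, so that
\[
\beta A\le f(s)-s_-+Kc_2\Delta\le\delta-c\Delta/2
\]
when $c_2$ is small. For a general hint, replacing $\beta$ by $(\sqrt\beta+\sqrt{2k})^2$ adds only $O(\Delta^{5/4})$. So Theorem~\ref{thm:lower} applies for small $\Delta$, and w.h.p.
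\[
E\ge E_--p^2\ge m(s)-K\Delta>E_c .
\]
This proves part 1 and the first half of part 4. \qed

\section{Perspectives}

Near a nondegenerate threshold, and for decoders with $o(L/\log L)$ products per run, a budget of $e^{kL}$ runs raises the threshold of \cite{BK} by $\Theta(k^{2/3})$. Guessing information about the message raises it only by $\Theta(k)$.

Three questions remain. Our two constants do not match, and we do not know how the exact exponent compares with the height of the barrier in $\Phi$. The lower bound relies on the restricted access to $F$, and says nothing about algorithms that use its entries freely within a run. Finally, $\Delta$ is fixed as $L$ grows. The law suggests that a bounded number of restarts gains a rate of order $L^{-2/3}$ on a given instance. Proving this would require following the algorithm for a growing number of steps.

\end{document}
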